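\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\Rad}{\mathcal R}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\Can}{\mathcal C}
\newcommand{\Prof}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
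\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Stability and exact data consistency force\\ streak artifacts for generic images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtered backprojection of incomplete X-ray data produces streaks along the lines at which the data set ends. Learned methods such as null-space networks are meant to remove these streaks while reproducing the measurements exactly. We show that, for generic images, no stable method can do both. We consider the planar Radon transform, images supported in a bounded convex domain, and any data set with piecewise smooth Lipschitz boundary. If a possibly nonlinear method is exactly data consistent and pointwise H\"older continuous between Sobolev spaces, then its reconstruction of a generic image is singular along every boundary line that meets the domain. This holds in the sense of Baire category, and almost surely for any image with added Gaussian texture of finite smoothness. We also determine the price of weakening the streaks. A Lipschitz stable method that loses $\ell$ derivatives, compared with complete-data inversion, generically gains at most $\ell$ orders of smoothness on the exterior of the domain, and for every $\ell\geq0$ a linear method attains this gain. For limited-angle data, Lipschitz null-space networks gain nothing. In contrast, every positive budget admits data-proximal networks, with Lipschitz constants independent of the budget, that preserve all visible singularities and add none.
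\end{abstract}

\noindent\textbf{Keywords.} Computed tomography, incomplete data, streak artifacts, data consistency, null-space network, data-proximal network, microlocal analysis, harmonic measure

\section{Introduction}

We study the reconstruction of an image $u$, supported in a bounded convex domain $\Omega\subseteq\RR^2$, from the incomplete data
\begin{equation}\label{eq:ip}
 g=(\Rad u)|_{\A},
\end{equation}
where $\Rad$ is the Radon transform and $\A$ is an open set of lines. Limited-angle, interior and exterior tomography are of this form. Singularities of $u$ that are conormal to unmeasured lines cannot be recovered stably without prior information. One may nevertheless ask for a method that reproduces the measurements, depends stably on them, and does not create singularities in the empty space around the object. None of these three requirements asks for invisible features to be recovered. We show that they are incompatible, and we determine how far they must be relaxed.

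\subsection{Incomplete data and streak artifacts}

The distinction between visible and invisible singularities is due to Quinto \cite{Q93}. The singularities added by limited-angle filtered backprojection (FBP) and its local variants were described in \cite{K97,FQ13}, and their strength was computed in \cite{N15}. These results were extended to generalized Radon transforms in \cite{FQ16} and to arbitrary planar data sets in \cite{BFJQ}. In the plane, the artifacts are conormal to the lines in $\partial\A$. A smooth cutoff of the data removes them, but the reconstruction then no longer fits the measurements.

This theory concerns operators of FBP type. It does not decide whether the streaks belong to these operators or to the problem \eqref{eq:ip} itself. Indeed, FBP fills the missing part of the sinogram with zeros, and one might expect a better completion to avoid the streaks.

\subsection{Data-consistent learned reconstructions}

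Learned methods attempt such a completion. Null-space networks \cite{SAH,HH} add a Lipschitz continuous correction in the kernel of the forward operator, and sinogram inpainting predicts the missing data directly. The approaches in \cite{B19,AKOP} are designed to keep visible singularities and to learn invisible ones.

Our starting point is the work of Frikel, G\"oppel and Haltmeier \cite{FGH}, whose data-proximal networks may change the data by at most a budget $\beta$. They prove convergence of the resulting regularization methods. For limited-angle data, they also show that exact consistency preserves visible singularities, whereas data proximity in general does not. The advantage of a positive budget is shown there numerically. Their microlocal result concerns the open wedge of visible directions. Streaks occur on the boundary of this wedge, and there the comparison turns out to be reversed.

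\subsection{Known limits on stability}

The severe ill-posedness of \eqref{eq:ip} is well understood \cite{D83,L86,CDR,KRS}. Its consequences for learned methods are studied in \cite{GAHA,WZ,Ke26}. The obstruction in these works is that an \emph{accurate} method must separate images with almost equal data. It does not apply to a method that is only asked to be smooth somewhere, with no condition on its values.

The link we use is unique continuation in a Hardy space. If a data-consistent reconstruction is smooth on a short piece of a boundary line, then its sinogram must be accurate in a thin layer beyond $\partial\A$, and accuracy in this layer is already unstable. The first step is related in spirit to the microlocal Holmgren theorem of analytic microlocal analysis, which underlies the stability estimates in \cite{CDR}.

\subsection{Contributions and outline}

All results concern the continuous model and reconstructions from exact data. The boundary of $\A$ is Lipschitz and piecewise smooth. Stability means pointwise H\"older continuity between Sobolev spaces (Definition~\ref{def:stable}), and ``generic'' has both a topological and a probabilistic meaning (Lemma~\ref{lem:generic}).

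Our main result, Theorem~\ref{thm:main}, states that every stable data-consistent method, linear or not, generically produces a streak along the whole of every line in $\partial\A$ that meets $\Omega$. The lines that bound the artifacts of FBP from above in \cite{BFJQ} thus bound those of all such methods from below. We are not aware of an earlier lower bound on added singularities that is independent of the algorithm. The theorem is quantitative. A Lipschitz stable method that loses $\ell$ derivatives gains at most $\ell$ orders of smoothness on $\RR^2\setminus\overline\Omega$. Theorem~\ref{thm:sharp} constructs a linear method with exactly this gain, for every admissible data set and all output norms of Sobolev order at least $-1/2$.

For limited-angle data, it follows that no Lipschitz null-space network improves the generic Sobolev order of the streaks (Corollary~\ref{cor:nsn}). Linear ones fail already on a generically placed disk (Proposition~\ref{prop:disk}). Every budget $\beta>0$, on the other hand, suffices to remove the streak singularities for all images (Theorem~\ref{thm:dp}). A Lipschitz network can do so by changing the data only in a frequency layer along the edge of the wedge if and only if the width of the layer grows faster than logarithmically.

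Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} proves the lower bound and its sharpness. Section~\ref{sec:la} treats null-space and data-proximal networks, and Section~\ref{sec:concl} concludes.

\section{Mathematical preliminaries}\label{sec:prelim}

Images and reconstructions are real-valued. We write $\widehat v(\xi)=\int e^{-ix\cdot\xi}v(x)\,dx$, denote the inverse Fourier transform by $\check v$, and set $\jb\xi=(1+|\xi|^2)^{1/2}$. The set $\WF^q(v)$ consists of the covectors at which $v$ is not microlocally in $H^q$. We use the standard calculus of pseudodifferential and Fourier integral operators \cite{H}.

\subsection{The Radon transform}

Let $\omega(\varphi)=(\cos\varphi,\sin\varphi)$ and $\omega^\perp(\varphi)=(-\sin\varphi,\cos\varphi)$. Let $Y$ be the manifold of lines $L(\varphi,s)=\{x:x\cdot\omega(\varphi)=s\}$, so that functions on $Y$ are even functions on $S^1\times\RR$. The Radon transform is an elliptic Fourier integral operator of order $-1/2$ associated with the injective canonical transformation
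\[
 \Can(x,\sigma\omega(\varphi))=\bigl(\varphi,\,x\cdot\omega(\varphi);\ \sigma(ds-x\cdot\omega^\perp(\varphi)\,d\varphi)\bigr),
\]
and the backprojection $\Rad^*$ is associated with $\Can^{-1}$; see \cite{Q93,FQ16}.

Throughout, $\Omega\subseteq\RR^2$ is bounded, open and convex, and $H^a_\Omega$ is the closure of $C_c^\infty(\Omega)$ in $H^a(\RR^2)$. The map $\Rad\colon H^a_\Omega\to H^{a+1/2}(Y)$ is bounded. Reconstructions need not have compact support. They lie in the spaces $Z^b$ defined by
\[
 \|v\|_{Z^b}^2\coloneqq\int_{\RR^2}|\widehat v(\xi)|^2\jb\xi^{2b+1}|\xi|^{-1}\,d\xi<\infty,
\]
which differ from $H^b(\RR^2)$ only at low frequencies. By the Fourier-slice theorem, $\Rad$ is an isomorphism from $Z^b$ onto the even part of $L^2(S^1;H^{b+1/2}(\RR))$. For $v\in Z^b$ and $q\in\RR$,
\begin{equation}\label{eq:wf}
 (x,\xi)\in\WF^q(v)\iff \Can(x,\xi)\in\WF^{q+1/2}(\Rad v).
\end{equation}
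For compactly supported $v$, this is the correspondence of \cite{Q93}. In general, it follows by ellipticity from $\Rad^*\Rad v=4\pi|D|^{-1}v$, because the values of $\Rad^*g$ near $x$ involve only a compact set of lines.

\begin{definition}[Data sets and streak set]\label{def:data}
An open set $\A\subseteq Y$ is called admissible if it has a Lipschitz boundary that is smooth outside a discrete set, and at least one line in $\partial\A$ meets $\Omega$. Its streak set is
\[
 \Sigma\coloneqq\bigl\{(x,\sigma\omega(\varphi)):\ L(\varphi,s)\in\partial\A,\ L(\varphi,s)\cap\Omega\neq\varnothing,\ x\in L(\varphi,s),\ \sigma\neq0\bigr\}.
\]
\end{definition}

From now on, $\A$ is admissible. The norm $\|g\|_{H^q(\A)}$ is the infimum of the $H^q(Y)$ norms of all extensions of $g|_\A$.

\subsection{Stable data-consistent methods}

\begin{definition}[Data consistency and stability]\label{def:stable}
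Let $a\geq-1/2$, $b\leq a$ and $\vartheta\in(0,1]$. Let $B$ map the data \eqref{eq:ip} of images $u\in H^a_\Omega$ to $Z^b$, and write $B[u]\coloneqq B((\Rad u)|_\A)$.
\begin{enumerate}[label=(\alph*)]
\item $B$ is data consistent if $\Rad B[u]=\Rad u$ on $\A$ for all $u\in H^a_\Omega$.
\item $B$ is $(a,b,\vartheta)$-stable if, for every $u\in H^a_\Omega$, there is $K>0$ such that
\begin{equation}\label{eq:stable}
 \|B[u+h]-B[u]\|_{Z^b}\leq K\|\Rad h\|_{H^{a+1/2}(\A)}^{\vartheta}
 \quad\text{for all }h\in H^a_\Omega\text{ with }\|h\|_{H^a}\leq1/K.
\end{equation}
\end{enumerate}
\end{definition}

For $\vartheta=1$, condition \eqref{eq:stable} is calmness at exact data, the type of condition used in \cite{FGH}. No uniformity in $u$ is required. Inversion of complete data is $(a,a,1)$-stable, so $a-b$ counts the derivatives lost in comparison with it.

\begin{example}[FBP and sinogram inpainting]
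Let $N\colon L^2(\A)\to L^2(Y)$ be locally H\"older continuous with exponent $\vartheta$. Then $B(g)=\Rad^{-1}(\one_\A g+\one_{Y\setminus\A}N(g))$ is data consistent and $(-\frac12,-\frac12,\vartheta)$-stable. The choice $N=0$ gives FBP. Null-space networks are treated in Section~\ref{sec:la}.
\end{example}

\subsection{Generic images}

A nonlinear method can memorize individual images, so a lower bound must allow exceptions. Let $\T$ be a Banach space that contains $C_c^\infty(\Omega)$ and is continuously embedded in $H^a_\Omega$. We use $\T=H^r_\Omega$ and $\T=BV_\Omega$, the space of functions in $BV(\RR^2)$ that vanish outside $\Omega$.

\begin{definition}[Generic images]
A closed set $E\subseteq H^a_\Omega$ is $\T$-thin if there is a sequence $h_j\to0$ in $\T$ with $E\cap(E+h_j)=\varnothing$. A property holds for $\T$-generic $u$ if the set of $u\in H^a_\Omega$ for which it fails is covered by countably many $\T$-thin sets.
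\end{definition}

\begin{lemma}[Meaning of genericity]\label{lem:generic}
Suppose that a property holds for $\T$-generic $u$, and let $u_0\in H^a_\Omega$ be arbitrary. Then the property holds for $u_0+h$
\begin{enumerate}[label=(\alph*)]
\item for all $h$ in a dense $G_\delta$ subset of $\T$;
\item almost surely, if $h$ is a Gaussian random element of $H^a_\Omega$ whose Cameron--Martin space contains $\T$ continuously.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be thin. The set $(E-u_0)\cap\T$ is closed in $\T$ and has no interior point, so Baire's theorem gives (a). Let $\mathbb P$ be the law of $u_0+h$. By the Cameron--Martin theorem, $\mathbb P(E+h_j)\to\mathbb P(E)$. On the other hand, $E+h_j$ is contained in $\{u:0<\dist(u,E)\leq\|h_j\|_{H^a}\}$, whose probability tends to zero. Hence $\mathbb P(E)=0$.
\end{proof}

For example, (b) applies with $\T=H^r_\Omega$ to the Gaussian texture with Cameron--Martin space $H^r_\Omega$, where $r>a+1$. Its amplitude may be arbitrarily small and $r$ arbitrarily large.

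\section{Streaks of data-consistent methods}\label{sec:main}

We first prove a one-dimensional inequality, then transfer it to the sinogram, and finally deduce the main theorem and its sharpness. The frequency $\la$ tends to infinity. We write $X_\la\lessapprox\la^\alpha$ if $X_\la=\mathcal O(\la^{\alpha+\eps})$ for every $\eps>0$. A family of functions is negligible if all its Sobolev norms are $\mathcal O(\la^{-N})$ for every $N$.

\subsection{A Hardy space inequality}

We identify the Hardy space $\mathcal H^2$ of the upper half-plane with the functions $H\in L^2(\RR)$ for which $\check H$ vanishes on $(0,\infty)$; see \cite{G}. For an interval $J$ and $\im z>0$, the harmonic measure $\mu_J(z)$ is the angle that $J$ subtends at $z$, divided by $\pi$. The profiles below are smoothed versions of the generalized eigenfunctions of the finite Hilbert transform \cite{KP}.

\begin{lemma}[Nearly invisible profiles]\label{lem:hardy}
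Let $J$ be a bounded open interval and $d>0$. There are smooth functions $\psi_\la$, supported in $\overline J$, such that
\begin{equation}\label{eq:psi}
 \|\psi_\la\|_{C^j}\lessapprox1,\qquad \|\check\psi_\la\|_{H^j(0,\infty)}\lessapprox\la^{-d}\qquad\text{for all }j\geq0,
\end{equation}
and such that the following holds. Let $W$ be a compact interval disjoint from $\overline J$, let $c\geq0$, $\im z_0>0$ and $k\in\mathbb N$, and set
\[
 \varpi(\tau)\coloneqq\tau^k(\tau+i)^{-3k},\qquad \kappa\coloneqq d\,(1-\mu_J(z_0))+c\im z_0 .
\]
Suppose that, for an unbounded set of $\la$, there are functions $G_\la$ in polynomially weighted $L^2$ spaces with
\begin{enumerate}[label=(\roman*)]
\item $\check G_\la=\check\psi_\la$ on $(c\log\la,\infty)$;
\item $\|\varpi G_\la\|_{L^2(\RR)}\lessapprox\la^{-\alpha}$, where $\kappa<\min\{\alpha,d\}$;
\item $\|G_\la\|_{L^2(W)}\lessapprox\la^{-\gamma}$.
\end{enumerate}
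Then $\gamma\,\mu_W(z_0)\leq\kappa$.
\end{lemma}

\begin{proof}
Let $J=(\tau_1,\tau_2)$. The principal logarithm $\zeta(z)=\log\frac{z-\tau_2}{z-\tau_1}$ is holomorphic on $\mathbb C\setminus\overline J$. It satisfies $\im\zeta=\pi\mu_J$ in the upper half-plane and $-\pi<\im\zeta<0$ in the lower half-plane. Define
\[
 F_\la\coloneqq\zeta e^{-\zeta^2}\la^{-d(1+i\zeta/\pi)},\qquad\text{so that}\qquad
 |F_\la|=|\zeta e^{-\zeta^2}|\,\la^{-d(1-\im\zeta/\pi)} .
\]
Let $F_\la^\pm$ be the boundary values from above and below, and set $\psi_\la\coloneqq F_\la^+-F_\la^-$. This function vanishes outside $\overline J$. At $\tau_1$ and $\tau_2$, the factor $e^{-\zeta^2}$ vanishes faster than every power of the distance, and each derivative produces at most one factor $\log\la$. This proves the first bound in \eqref{eq:psi}.

Since $|\zeta e^{-\zeta^2}|\leq C/(1+|z|)$, we have $F^+_\la\in\mathcal H^2$ and $\|F_\la^-\|_{L^2}\leq C\la^{-d}$. Hence $\|\check\psi_\la\|_{L^2(0,\infty)}\leq C\la^{-d}$. Interpolation on $(0,\infty)$ with the bounds $\|\check\psi_\la\|_{H^N}\leq C_N$, for large $N$, gives the second bound in \eqref{eq:psi}.

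Now set $m_\la(z)=\la^{icz}\varpi(z)$ and $H_\la=m_\la(\psi_\la-G_\la)\in L^2(\RR)$. Multiplication by $\la^{ic\tau}$ translates the inverse Fourier transform to the left by $c\log\la$, and multiplication by $\varpi$ preserves its vanishing on $(0,\infty)$. Thus (i) gives $H_\la\in\mathcal H^2$. By (ii), the function
\[
 H_\la-m_\la F_\la^+=-m_\la(F_\la^-+G_\la)\in\mathcal H^2
\]
has norm $o(\la^{-\kappa})$, so its value at $z_0$ is $o(\la^{-\kappa})$. But $|m_\la(z_0)F_\la(z_0)|$ is a fixed positive multiple of $\la^{-\kappa}$. Therefore $|H_\la(z_0)|\geq C^{-1}\la^{-\kappa}$ for large $\la$.

On the other hand, $\log|H_\la(z_0)|$ is at most the Poisson integral of $\log|H_\la|$. Jensen's inequality on $W$ and on $\RR\setminus W$ gives
\[
 |H_\la(z_0)|\leq C\|H_\la\|_{L^2(W)}^{\mu_W(z_0)}\|H_\la\|_{L^2(\RR)}^{1-\mu_W(z_0)}\lessapprox\la^{-\gamma\mu_W(z_0)},
\]
where we used (ii), (iii) and $\psi_\la=0$ on $W$. Comparing the two bounds proves the claim.
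\end{proof}

\subsection{Analysis near a boundary line}\label{sec:local}

Call $p=(\varphi_0,s_0)\in\partial\A$ regular if, near $p$, the boundary is either $\{\varphi=\varphi_0\}$ or a smooth graph $\{s=S(\varphi)\}$. Regular points are dense in $\partial\A$. In the two cases we use the coordinates
\begin{equation}\label{eq:coord}
 y=(s-s_0,\,\pm(\varphi-\varphi_0))\qquad\text{and}\qquad y=(\varphi-\varphi_0,\,\pm(s-S(\varphi))),
\end{equation}
with the sign chosen so that $\A=\{y_2>0\}$ near $p$. For $\tau\neq0$, let $\eta(\tau)=dy_1+\tau\,dy_2$, and let $x(\tau)$ be the base point of $\Can^{-1}(p,\eta(\tau))$. Then $x(\tau)\cdot\omega^\perp(\varphi_0)$ equals $\mp\tau$ or $S'(\varphi_0)\mp1/\tau$, respectively. Hence $x(\tau)$ parametrizes the line $p$ with one point removed.

In the next proposition and in Theorem~\ref{thm:main}, we assume that
\begin{equation}\label{eq:T}
 \T=H^r_\Omega\ \text{ with }r\geq a,\qquad\text{or}\qquad \T=BV_\Omega\ \text{ with }r=\tfrac12\text{ and }a\leq0,
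\end{equation}
and we define the effective loss
\begin{equation}\label{eq:loss}
 \ell\coloneqq\vartheta a+(1-\vartheta)r-b\geq0 .
\end{equation}
For $\vartheta=1$, this is $a-b$.

\begin{proposition}[Local lower bound]\label{prop:local}
Let $B$ be data consistent and $(a,b,\vartheta)$-stable, and let $p$ be regular. Let $J$ be a bounded open interval with $0\notin\overline J$ and $x(\overline J)\subseteq\Omega$, and let $W$ be a compact interval disjoint from $\overline J\cup\{0\}$. Suppose that $\gamma>0$ and $\im z_0>0$ satisfy
\begin{equation}\label{eq:cond}
 \gamma\,\mu_W(z_0)\,\bigl(\vartheta-1+\mu_J(z_0)\bigr)>\ell\,\bigl(1-\mu_J(z_0)\bigr).
\end{equation}
Then, for $\T$-generic $u$, there is $\tau\in W$ with $\Can^{-1}(p,\eta(\tau))\in\WF^{r+\gamma}(B[u])$.
\end{proposition}

\begin{proof}
We omit the argument $z_0$. By \eqref{eq:cond}, there is a number $d$ strictly between $\ell/(\vartheta-1+\mu_J)$ and $\gamma\mu_W/(1-\mu_J)$. For $\kappa=d(1-\mu_J)$ and a small $\eps\in(0,1)$, we then have
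\begin{equation}\label{eq:choice}
 \kappa<\vartheta d-\ell-\eps\qquad\text{and}\qquad\kappa<(\gamma-\eps)\mu_W .
\end{equation}

\emph{Step 1: Closed sets.} Let $q=r+\gamma+1/2$. Choose cutoffs $\chi_n(y)$ of product form, equal to one near $p$, whose supports shrink to $p$. Let $\Gamma_n=\{\eta:\eta_1>0,\ \dist(\eta_2/\eta_1,W)<1/n\}$. For $n,K\in\mathbb N$, let $E_{n,K}$ be the set of $u\in H^a_\Omega$ at which \eqref{eq:stable} holds with the constant $K$ and for which
\begin{equation}\label{eq:cone}
 \bigl\|\jb\eta^q\,(\chi_n\Rad B[u])^{\wedge}\bigr\|_{L^2(\Gamma_n)}\leq K .
\end{equation}
By \eqref{eq:wf} and the compactness of $W$, these sets cover all $u$ for which the conclusion fails. By \eqref{eq:stable}, the map $u\mapsto B[u]$ is continuous from $H^a_\Omega$ to $Z^b$. Together with Fatou's lemma, this shows that $E_{n,K}$ is closed. We fix $n$ and $K$ and prove that $E_{n,K}$ is thin.

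\emph{Step 2: Wave packets.} Fix $\nu\in(1-\eps,1)$ and $\Phi\in C_c^\infty(\RR)$ with $\|\Phi\|_{L^2}=1$. With $\psi_\la$ from Lemma~\ref{lem:hardy}, set
\begin{equation}\label{eq:packet}
 \Phi_\la(y_1)=\la^{\nu/2}e^{i\la y_1}\Phi(\la^\nu y_1),\qquad
 g_\la(y)=\Phi_\la(y_1)\,\la^{1/2}\check\psi_\la(\la y_2).
\end{equation}
The difference $g_\la-\chi_ng_\la$ is negligible, and $\widehat g_\la(\eta)=\la^{-1/2}\widehat\Phi_\la(\eta_1)\psi_\la(\eta_2/\la)$. Thus $\|g_\la\|_{H^t}\lessapprox\la^t$ for all real $t$. Moreover, every pseudodifferential operator whose microsupport misses $\{p\}\times\eta(\overline J)$ maps $\chi_ng_\la$ to a negligible family.

We may replace $\check\psi_\la$ in \eqref{eq:packet} by any $H^j(\RR)$ extension of $\check\psi_\la|_{(0,\infty)}$ without changing $\chi_ng_\la$ on $\A$. Taking $j\geq a+1/2$, we obtain from \eqref{eq:psi} that
\begin{equation}\label{eq:smalldata}
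 \|\chi_ng_\la\|_{H^{a+1/2}(\A)}\lessapprox\la^{a+1/2-d}.
\end{equation}

Choose $\chi_\Omega\in C_c^\infty(\Omega)$ equal to one near $x(\overline J)$. Then $\Rad\chi_\Omega\Rad^*$ is a pseudodifferential operator of order $-1$ that is elliptic on $\{p\}\times\eta(\overline J)$. Let $Q$ be a properly supported microlocal parametrix there, and set $u_\la=2\re\bigl(\chi_\Omega\Rad^*Q\chi_ng_\la\bigr)\in C_c^\infty(\Omega)$. Then
\begin{equation}\label{eq:realize}
 \Rad u_\la-\chi_n(g_\la+\overline{g_\la})\ \text{ is negligible},\qquad \|u_\la\|_{H^r}\lessapprox\la^{r+1/2}.
\end{equation}
For the case $\T=BV_\Omega$, note that $\|g_\la\|_{W^{t,1}}\lessapprox\la^{t-(1+\nu)/2}$ for $t\geq0$. Locally, $Q$ maps $W^{t,1}$ to $W^{1,1}$ for every $t>2$, and $\Rad^*$ is bounded from $W^{1,1}(Y)$ to $W^{1,1}(\Omega)$. Hence $\|u_\la\|_{BV}\lessapprox\la^{1+(1-\nu)/2}$. In both cases of \eqref{eq:T},
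\[
 h_\la\coloneqq\la^{-r-1/2-\eps}u_\la\to0\quad\text{in }\T .
\]
It remains to show that $E_{n,K}\cap(E_{n,K}+h_\la)=\varnothing$ for all large $\la$. Suppose instead that, for an unbounded set of $\la$, there is an image $u$, depending on $\la$, with $u,u+h_\la\in E_{n,K}$. Set
\[
 D_\la\coloneqq\la^{r+1/2+\eps}\,\chi_n\Rad\bigl(B[u+h_\la]-B[u]\bigr).
\]

\emph{Step 3: Reduction to one dimension.} Define the profile of a distribution $D$ by
\[
 \Prof_\la D(\tau)\coloneqq\frac{\la^{1/2}}{2\pi}\int_\RR\widehat D(\eta_1,\la\tau)\,\overline{\widehat\Phi_\la(\eta_1)}\,d\eta_1 .
\]
The operators $\Prof_\la$ are uniformly bounded from $L^2(\RR^2)$ to $L^2(\RR)$, and
\begin{equation}\label{eq:profile}
 (\Prof_\la D)^\vee(t)=\la^{-1/2}\int_\RR D(y_1,t/\la)\,\overline{\Phi_\la(y_1)}\,dy_1 .
\end{equation}
We have $\Prof_\la g_\la=\psi_\la$, whereas the Fourier transform of $\overline{g_\la}$ is concentrated near $\eta_1=-\la$. By \eqref{eq:realize}, the function $\psi_\la-\Prof_\la(\chi_n\Rad u_\la)$ is therefore $\mathcal O(\la^{-N})$ in $L^2$ for every $N$. We apply Lemma~\ref{lem:hardy} to
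\[
 G_\la\coloneqq\Prof_\la D_\la+\psi_\la-\Prof_\la(\chi_n\Rad u_\la).
\]
By data consistency, $D_\la-\chi_n\Rad u_\la$ vanishes for $y_2>0$. In view of \eqref{eq:profile}, condition (i) holds with $c=0$. This is the only use of data consistency.

\emph{Step 4: The two norm bounds.} Let $t=b+1/2$, fix an integer $k>|t|$, and set $\Lambda(\eta)=\jb\eta^{t-2k}\jb{\eta_1}^k\jb{\eta_2}^k$. This weight is bounded by both $\jb{\eta_1}^t$ and $\jb{\eta_2}^t$. In either chart \eqref{eq:coord}, the norm of $L^2(S^1;H^t(\RR))$ corresponds to one of these two weights. Hence $\|\Lambda\,(\chi_n\Rad v)^\wedge\|_{L^2}\leq C\|v\|_{Z^b}$. By \eqref{eq:stable}, \eqref{eq:smalldata} and \eqref{eq:realize},
\begin{equation}\label{eq:Dbound}
 \|\Lambda\widehat D_\la\|_{L^2}\lessapprox\la^{r+1/2+\eps+\vartheta(a-r-d)}=\la^{t+\ell-\vartheta d+\eps}.
\end{equation}
Since $\jb{(\eta_1,\la\tau)}\leq(\jb{\eta_1}+\la)\jb\tau$ and $\widehat\Phi_\la$ decays rapidly away from $\eta_1=\la$, we have
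\[
 \int_\RR\Lambda(\eta_1,\la\tau)^{-2}|\widehat\Phi_\la(\eta_1)|^2\,d\eta_1\leq C\la^{-2t}|\varpi(\tau)|^{-2}.
\]
The Cauchy--Schwarz inequality in $\eta_1$ now gives $\|\varpi\Prof_\la D_\la\|_{L^2}\leq C\la^{-t}\|\Lambda\widehat D_\la\|_{L^2}$. By \eqref{eq:Dbound} and \eqref{eq:choice}, condition (ii) holds with $\alpha=\vartheta d-\ell-\eps$.

Finally, there is $c_n>0$ such that $(\eta_1,\la\tau)$ lies in $\Gamma_n$ and has length comparable to $\la$ whenever $\tau\in W$ and $|\eta_1-\la|<c_n\la$. By \eqref{eq:Dbound}, the other values of $\eta_1$ contribute $\mathcal O(\la^{-N})$ to $\Prof_\la D_\la$ in $L^2(W)$. Applying \eqref{eq:cone} to $u$ and $u+h_\la$, we obtain
\[
 \|G_\la\|_{L^2(W)}\leq C\la^{r+1/2+\eps-q}=C\la^{-(\gamma-\eps)}.
\]
Lemma~\ref{lem:hardy} yields $(\gamma-\eps)\mu_W\leq\kappa$, which contradicts \eqref{eq:choice}.
\end{proof}

\subsection{Unavoidable streaks}

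\begin{theorem}[Unavoidable streaks]\label{thm:main}
Let $\Omega$ be bounded, open and convex, and let $\A$ be admissible. Let $B$ be any data-consistent, $(a,b,\vartheta)$-stable method, and let $\T$, $r$ and $\ell$ be as in \eqref{eq:T} and \eqref{eq:loss}. Then the following statements hold for $\T$-generic images $u$:
\begin{enumerate}[label=(\arabic*)]
\item $\Sigma\subseteq\WF(B[u])$.
\item If $\ell=0$, then $\Sigma\subseteq\WF^q(B[u])$ for every $q>r$.
\item $B[u]\notin H^q_{\mathrm{loc}}(\RR^2\setminus\overline\Omega)$ for every $q>r+\ell/\vartheta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Countably many generic properties hold simultaneously for generic $u$. Choose a countable set of regular points that is dense among the lines in $\partial\A$ that meet $\Omega$, and let $p$ be one of them. For every sufficiently short compact interval $W\subseteq\RR\setminus\{0\}$ with distinct rational endpoints, there is an interval $J$ as in Proposition~\ref{prop:local}. Choose $z_0$ so close to the midpoint of $J$ that $\mu_J(z_0)>1-\vartheta$. Then \eqref{eq:cond} holds for large $\gamma$. Hence, for generic $u$, the set $\WF(B[u])$ contains $\Can^{-1}(p,\eta(\tau))$ for all these $p$ and a dense set of $\tau$. The wavefront set of a real distribution is closed, conic and symmetric, which proves (1).

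If $\ell=0$, then \eqref{eq:cond} holds for every $\gamma>0$. The same argument with $\gamma=1/j$, $j\in\mathbb N$, proves (2).

For (3), fix $\gamma>\ell/\vartheta$ and a regular line $p$ that meets $\Omega$. At least one endpoint of the chord $p\cap\Omega$ has the form $x(\tau_0)$ with $\tau_0\neq0$. By convexity, there are short open intervals $J_0$ and $W_0$ with the common endpoint $\tau_0$ such that $x(J_0)\subseteq\Omega$ and $x(W_0)\cap\overline\Omega=\varnothing$. Choose $\mu\in(0,1)$ with $\gamma(\vartheta-1+\mu)>\ell$. As $z_0\to\tau_0$ along a suitable ray, $\mu_{J_0}(z_0)\to\mu$ and $\mu_{W_0}(z_0)\to1-\mu$. Thus \eqref{eq:cond} holds for $J_0$, $W_0$ and some $z_0$. It persists for slightly smaller intervals with $\overline J\subseteq J_0$ and $W\subseteq W_0$. Proposition~\ref{prop:local}, applied to a sequence $\gamma\downarrow\ell/\vartheta$, gives (3).
\end{proof}

\begin{remark}[Interpretation]\label{rem:scope}
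The image vanishes outside $\overline\Omega$, so every singularity there is an artifact. For $u\in L^2(\Omega)$, the artifacts of FBP are conormal to lines in $\partial\A$ that meet $\overline\Omega$ \cite[Theorem~3.4]{BFJQ}. Apart from lines that merely touch $\overline\Omega$, the set of streak lines in (1) is therefore the largest possible. For $\T=BV_\Omega$, statement (2) says that the generic streaks are no smoother than a jump, whose critical Sobolev order is $1/2$.

The theorem does not exclude a nonlinear method that is free of streaks on a small class, such as finite sums of ellipses. By Lemma~\ref{lem:generic}, such a method produces streaks as soon as a generic texture is added to any member of the class.
\end{remark}

\subsection{Sharpness}

We now show that the bound in Theorem~\ref{thm:main}(3) is attained for $\vartheta=1$. The construction inserts a frequency-dependent Tikhonov extrapolation into Rychkov's extension operator \cite{R}.

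\begin{theorem}[Optimal streak reduction]\label{thm:sharp}
Let $\A$ be admissible, $-1/2\leq b\leq a$ and $\ell=a-b$. There is a linear, data-consistent and $(a,b,1)$-stable method $B$ such that
\[
 B[u]\in H^{r+\ell}_{\mathrm{loc}}(\RR^2\setminus\overline\Omega)\qquad\text{for all }r\geq a\text{ and all }u\in H^r_\Omega .
\]
\end{theorem}

\begin{proof}
\emph{Localization.} Cover the compact set of lines that meet $\overline\Omega$ by finitely many charts, in each of which $\A$ agrees with a Lipschitz epigraph $\A_i\subseteq\RR^2$. For a chart that does not meet $\partial\A$, we take a half-plane that contains or misses the chart. Let $(\chi_i)$ be a subordinate partition of unity near this compact set, and let $\widetilde\chi_i$ be cutoffs in the charts that equal one near $\supp\chi_i$. Let $\Xi_i$ be the part of $\Can(\overline\Omega\times(\RR^2\setminus\{0\}))$ over $\supp\chi_i$. This closed conic set contains $\WF(\chi_i\Rad u)$.

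We construct bounded linear extension operators $\mathcal E_i\colon H^{a+1/2}(\A_i)\to H^{b+1/2}(\RR^2)$ with
\begin{equation}\label{eq:goal}
 \WF^{r+\ell+1/2}\bigl(\mathcal E_i(\chi_i\Rad u)\bigr)\subseteq\Xi_i\qquad\text{for }u\in H^r_\Omega .
\end{equation}
Then $B(g)=\Rad^{-1}\re\sum_i\widetilde\chi_i\mathcal E_i(\chi_ig)$ is data consistent. It is stable, because $H^{b+1/2}(Y)$ embeds into $L^2(S^1;H^{b+1/2}(\RR))$ for $b\geq-1/2$. The regularity claim follows from \eqref{eq:goal} and \eqref{eq:wf}. We now drop the index $i$.

\emph{Frequency decomposition.} By \cite[Theorem~4.1]{R}, there are convolution operators $\Delta_j,\widetilde\Delta_j$, $j\geq0$, with Schwartz kernels and the following properties. We have $\sum_j\widetilde\Delta_j\Delta_j=\id$. For $j\geq1$, the kernels are the $L^1$-normalized dilates, at scale $2^{-j}$, of two functions all of whose moments vanish. The restrictions of $\Delta_jg$ and $\widetilde\Delta_jg$ to $\A$ depend only on $g|_\A$. The moment conditions imply, for all real $t$,
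\begin{equation}\label{eq:LP}
 \sum_j4^{jt}\|\Delta_jg\|_{L^2}^2\leq C\|g\|_{H^t}^2,\qquad
 \Bigl\|\sum_j\widetilde\Delta_jg_j\Bigr\|_{H^t}^2\leq C\sum_j4^{jt}\|g_j\|_{L^2}^2 .
\end{equation}
They also imply that $2^{jN}\Delta_j$ and $2^{jN}\widetilde\Delta_j$ are bounded families of pseudodifferential operators of order $N$, for every $N\geq0$.

Choose pseudodifferential operators $\Pi_n$ of order zero with $\|\Pi_n\|_{L^2\to L^2}\leq2$, whose microsupports decrease to $\Xi$, such that $\Pi_n=\id$ microlocally near the microsupport of $\Pi_{n+1}$. For fixed $m<n$, the operators
\begin{equation}\label{eq:errors}
 (\id-\Pi_n)\Delta_j\chi\Rad\colon H^{-1/2}_\Omega\to L^2,\qquad
 (\id-\Pi_m)\widetilde\Delta_j\Pi_n\colon L^2\to H^n
\end{equation}
have norms $\mathcal O(2^{-jN})$ for every $N$, because the microsupports involved are disjoint. We can therefore let $n(j)\to\infty$ so slowly that, for large $j$, these norms are at most $2^{-jn}$ for $n=n(j)$ and all $m<n$.

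\emph{Extrapolation.} Define $S_j\colon L^2(\RR^2)\to L^2(\A)$ by $S_jv=(\Pi_{n(j)}v)|_\A$, and set $T_j=(S_j^*S_j+4^{-j\ell}\id)^{-1}S_j^*$. The spectral theorem gives
\begin{equation}\label{eq:tik}
 \|T_j\|\leq2^{j\ell},\qquad\|\id-S_jT_j\|\leq1,\qquad\|(\id-S_jT_j)S_j\|\leq2^{-j\ell}.
\end{equation}
For data $g$, let $g_j=(\Delta_jg)|_\A$, and let $e_j$ be the extension by zero of $(\id-S_jT_j)g_j$. Set
\begin{equation}\label{eq:ext}
 \mathcal Eg\coloneqq\sum_j\widetilde\Delta_j\Pi_{n(j)}T_jg_j+\sum_j\widetilde\Delta_je_j .
\end{equation}
On $\A$ we have $\Pi_{n(j)}T_jg_j+e_j=g_j$, and hence $\mathcal Eg=g$. By \eqref{eq:LP} and \eqref{eq:tik}, $\mathcal E$ is bounded from $H^{a+1/2}(\A)$ to $H^{a+1/2-\ell}(\RR^2)$.

Now let $g=\chi\Rad u$ with $u\in H^r_\Omega$. By the second bound for \eqref{eq:errors}, each operator $\id-\Pi_m$ maps the first sum in \eqref{eq:ext} to a smooth function. The wavefront set of this sum is thus contained in $\Xi$. By the first bound for \eqref{eq:errors}, $g_j=S_j\Delta_jg+\mathcal O(2^{-jN})$ in $L^2(\A)$. Hence \eqref{eq:tik} gives
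\[
 \|e_j\|_{L^2}\leq2^{-j\ell}\|\Delta_jg\|_{L^2}+\mathcal O(2^{-jN}).
\]
Since $g\in H^{r+1/2}$, the second sum in \eqref{eq:ext} lies in $H^{r+\ell+1/2}$ by \eqref{eq:LP}. This proves \eqref{eq:goal}.
\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:sharp}, one order of streak reduction on the exterior of $\Omega$ costs a Lipschitz stable, data-consistent method exactly one derivative of stability. This rate does not depend on the data set, and nonlinearity does not improve it.

\section{Limited-angle tomography and data proximity}\label{sec:la}

We turn to the setting of \cite[Section~4]{FGH}. Let $I$ be a closed interval with $0<|I|<\pi$, let $\A$ be the set of lines with $\varphi\in\operatorname{int}I$, and let $\Rad_I$ be the corresponding Radon transform. Let $V=\{\sigma\omega(\varphi):\varphi\in\operatorname{int}I,\ \sigma\neq0\}$ be the visible wedge. The FBP reconstruction of $u$ is $Pu$, where $P=\one_V(D)$, and $\id-P$ is the orthogonal projection of $L^2(\RR^2)$ onto $\ker\Rad_I$. The Fourier-slice theorem gives
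\begin{equation}\label{eq:datanorm}
 \|\Rad_Ih\|_{L^2}^2=\frac1{2\pi}\int_V|\widehat h(\xi)|^2|\xi|^{-1}\,d\xi .
\end{equation}

\subsection{Null-space networks}

A null-space network is a map $f=\id+(\id-P)U$, where $U\colon L^2(\RR^2)\to L^2(\RR^2)$ is Lipschitz continuous. The limits of the data-proximal networks in \cite[Theorem~3.8]{FGH} also have this form.

\begin{corollary}[Null-space networks keep the streaks]\label{cor:nsn}
Let $f$ be a null-space network and $r\geq0$. For $H^r_\Omega$-generic $u\in L^2(\Omega)$, we have $\Sigma\subseteq\WF^q(f(Pu))$ for every $q>r$. For $BV_\Omega$-generic $u$, this holds for every $q>1/2$.
\end{corollary}

\begin{proof}
The method
\begin{equation}\label{eq:Bf}
 B[u]\coloneqq\one_{\{|D|\geq1\}}f(Pu)+\one_{\{|D|<1\}}Pu
\end{equation}
differs from $f(Pu)$ by a smooth function and is data consistent. It is $(0,0,1)$-stable, since $\|Ph\|_{L^2}+\|Ph\|_{Z^0}\leq C\|\Rad h\|_{H^{1/2}(\A)}$. Theorem~\ref{thm:main}(2) applies.
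\end{proof}

For $u\in H^r_\Omega$, the input $Pu$ already belongs to $H^r$. Thus the network gains nothing on this class. For linear networks, no texture is needed. The FBP streaks of a disk belong to $H^q$ for all $q<1$ away from the disk \cite{N15}, and this order cannot be improved.

\begin{proposition}[A single disk]\label{prop:disk}
Let $f$ be a bounded linear null-space network, let $\rho>0$, and let $e\in\partial V$ be a unit vector. Denote by $\one_c$ the indicator function of the disk with center $c$ and radius $\rho$. For all $c$ in a dense $G_\delta$ subset of $\RR^2$ and all $q>1$, the function $f(P\one_c)$ is not in $H^q$ near any point of the tangent line $\{x:x\cdot e=c\cdot e+\rho\}$.
\end{proposition}

\begin{proof}
Choose orthonormal coordinates with $e=(1,0)$ and $V=\{\xi_2>0\}$ near $e$. Extend $T=fP$ complex linearly, so that $PT=P$. If the claim fails, Baire's theorem provides $q>1$ and open rectangles $C_1\times C_2$ and $O=O_1\times O_2$ such that $C_1+\rho\subseteq O_1$ and $\|T\one_c\|_{H^q(O)}$ is bounded for $c\in C_1\times C_2$. After shrinking, $C_2\cap O_2=\varnothing$.

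Let $P_+$ be the projection of $L^2(\RR)$ onto positive frequencies. By modulating a bump function, we find $\psi\in C_c^\infty(C_2)$ with $\|\psi\|=1$ and $2\|f\|\,\|P_+\psi\|<1$. Let $\Phi_\la$ be the packet in \eqref{eq:packet}, translated to a point of $C_1$, where $\nu\in(0,1)$ satisfies $3/2-\nu/2<q$. The function
\[
 u_\la\coloneqq\la^{3/2}\int\Phi_\la(c_1)\psi(c_2)\,\one_c\,dc
\]
satisfies $\|Tu_\la\|_{H^q(O)}\leq C\la^{3/2-\nu/2}$. The Bessel asymptotics give
\[
 \widehat{\one}_0(\xi)=|\xi|^{-3/2}\bigl(c_0e^{-i\rho|\xi|}+\overline{c_0}e^{i\rho|\xi|}\bigr)+\mathcal O(|\xi|^{-5/2})
\]
with $c_0\neq0$. Therefore, in $L^2$,
\[
 u_\la=\bigl(c_0\Phi_\la(\cdot-\rho)+\overline{c_0}\Phi_\la(\cdot+\rho)\bigr)\otimes\psi+o(1).
\]
In particular, $\limsup\|Pu_\la\|\leq2|c_0|\,\|P_+\psi\|$.

Let $G_\la(x_2)=\int Tu_\la(x)\overline{\Phi_\la(x_1-\rho)}\,dx_1$, and let $G$ be a weak limit point of $G_\la$ in $L^2(\RR)$. Then $\|G\|\leq2|c_0|\,\|f\|\,\|P_+\psi\|<|c_0|$. Since $\|G_\la\|_{L^2(O_2)}\leq C\la^{3/2-\nu/2-q}$, the function $G-c_0\psi$ vanishes on $O_2$. If $\widehat v\in C_c^\infty(0,\infty)$, then the distance of $\Phi_\la(\cdot-\rho)\otimes v$ from the range of $P$ tends to zero. Pairing this function with the bounded family $Tu_\la-u_\la\in\ker P$ shows that $P_+(G-c_0\psi)=0$. A Hardy function that vanishes on an interval is zero. Hence $G=c_0\psi$, which contradicts $\|G\|<|c_0|$.
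\end{proof}

\subsection{Data-proximal networks without streaks}

As in \cite{FGH}, a Lipschitz map $f$ is data-proximal with budget $\beta$ if $\|\Rad_I(f(z)-z)\|_{L^2}\leq\beta$ for all $z$. We also keep track of the frequencies at which the data are changed.

\begin{definition}[Consistency outside a layer]
Let $w\colon(0,\infty)\to(0,\infty)$ be nondecreasing, and let $V_w=\{\xi\in V:\dist(\xi,\partial V)>w(|\xi|)\}$. A map $f\colon L^2(\RR^2)\to L^2(\RR^2)$ is $w$-consistent if $\widehat{f(z)}=\widehat z$ almost everywhere on $V_w$ for all $z$.
\end{definition}

The smooth angular cutoffs of \cite{K97,FQ13} correspond to a width $w(t)$ proportional to $t$. Much thinner layers are obtained from the classical cutoffs built by repeated convolution \cite[Vol.~I, Section~1.4]{H}.

\begin{lemma}[A thin taper]\label{lem:taper}
Suppose that $w(t)/\log t\to\infty$ as $t\to\infty$ and that $w(t)\leq\sqrt t$. There is an even function $m$ with $\one_{V_w}\leq m\leq\one_V$ such that $M=m(D)$ satisfies $\WF(Mv)\subseteq\WF(v)$ for all $v\in L^2(\RR^2)$.
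\end{lemma}

\begin{proof}
Let $(\chi_j)_{j\geq0}$ be a nonnegative radial dyadic partition of unity with $\supp\chi_j\subseteq\{2^{j-1}\leq|\xi|\leq2^{j+1}\}$ for $j\geq1$. Set $w_j=w(2^{j-1})$ and
\[
 V_j=\{\xi\in V:|\xi|<2^{j+2},\ \dist(\xi,\partial V)>w_j/2\}.
\]
Rescale a fixed smooth radial probability density of compact support to the ball of radius $w_j/(2j)$, and let $k_j$ be its $j$-fold convolution power. With $m_j=\one_{V_j}*k_j$, the function $m=\chi_0\one_V+\sum_{j\geq1}\chi_jm_j$ is even and satisfies $\one_{V_w}\leq m\leq\one_V$. Moreover,
\[
 |\check m_j(x)|\leq|\check\one_{V_j}(x)|\,\Bigl(\frac{Cj}{w_j|x|}\Bigr)^j .
\]
Fix $\eps>0$. The $L^2$ norms of $\check\one_{V_j}$ and $\check m_j$ are $\mathcal O(2^j)$, and $w_j/j\to\infty$. Hence $\|\check m_j\|_{L^2(|x|>\eps)}=\mathcal O(2^{-jN})$ for every $N$. By the rapid decay of $\check\chi_j$, the same bound holds on $\{|x|>2\eps\}$ for every derivative of $\check\chi_j*\check m_j$.

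It follows that $\check m$ is the sum of a function in $\bigcap_qH^q$ and a distribution supported in $\{|x|\leq3\eps\}$. Convolution with the first term maps $L^2$ to $C^\infty$. Convolution with the second moves the base points of a wavefront set by at most $3\eps$ and creates no new directions. Letting $\eps\to0$ proves the claim.
\end{proof}

Given $M$ and a Lipschitz map $U$, we clip the correction separately at each frequency. Let $\phi_\beta(\xi,\rho)=\min\{1,\beta|\xi|^{1/2}/(\sqrt{2\pi}\rho)\}$ for $\rho>0$ and $\phi_\beta(\xi,0)=1$, and define
\begin{equation}\label{eq:dp}
 f_\beta(z)\coloneqq z+(\id-P)U(z)+\phi_\beta\bigl(D,\|U(z)\|_{L^2}\bigr)(P-M)U(z).
\end{equation}

\begin{theorem}[Data proximity removes the streaks]\label{thm:dp}
Let $w\colon(0,\infty)\to(0,\infty)$ be nondecreasing.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $w(t)/\log t\to\infty$ as $t\to\infty$, and let $M$ be given by Lemma~\ref{lem:taper} for the width $\min\{w(t),\sqrt t\}$. For every Lipschitz map $U$ on $L^2(\RR^2)$ and every $\beta>0$, the network \eqref{eq:dp} has the following properties:
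\begin{enumerate}[label=(\arabic*)]
\item It is $w$-consistent and data-proximal with budget $\beta$.
\item $\Lip(f_\beta)\leq1+2\Lip(U)$, and $f_\beta\to\id+(\id-P)U$ pointwise as $\beta\to0$.
\item $\WF(f_\beta(Pu)-u)\cap(\RR^2\times V)=\varnothing$ for all $u\in L^2(\RR^2)$.
\item $\WF(f_\beta(Pu))\subseteq\WF(u)\cup\WF\bigl(Pu+U(Pu)\bigr)$ for all $u\in L^2(\RR^2)$.
\end{enumerate}
In particular, for $U=-\id$ we have $\WF(f_\beta(Pu))\subseteq\WF(u)$ for all $u\in L^2(\RR^2)$.
\item Suppose that $\liminf_{t\to\infty}w(t)/\log t<\infty$. For every Lipschitz continuous, $w$-consistent map $f$ and every $r\geq0$, we have $\Sigma\subseteq\WF(f(Pu))$ for $H^r_\Omega$-generic $u\in L^2(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume that $w(t)\leq\sqrt t$. The symbols of $\id-P$ and $P-M$ vanish on $V_w$, so $f_\beta$ is $w$-consistent. For $\rho=\|U(z)\|>0$, identity \eqref{eq:datanorm} gives
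\[
 \|\Rad_I(f_\beta(z)-z)\|\leq(\beta/\rho)\,\|(P-M)U(z)\|\leq\beta,
\]
and for $\rho=0$ the correction vanishes. This proves (1).

For fixed $\rho$, the symbol of $(\id-P)+\phi_\beta(D,\rho)(P-M)$ takes values in $[0,1]$. For $\rho\neq\rho'$, we have $|\phi_\beta(\xi,\rho)-\phi_\beta(\xi,\rho')|\leq|\rho-\rho'|/\max\{\rho,\rho'\}$. The correction in \eqref{eq:dp} is therefore a $2$-Lipschitz function of $U(z)$. The limit in (2) follows by dominated convergence.

The Fourier transform of $f_\beta(Pu)-u$ vanishes on $V_w$. Outside a ball, this set contains any given closed subcone of $V$. After subtracting a smooth function, the Fourier transform thus vanishes on this cone, and (3) follows as in \cite[Proposition~4.7]{FGH}.

Since $\phi_\beta(\xi,\rho)=1$ for large $|\xi|$ and $MP=M$, we have, up to a smooth function,
\[
 f_\beta(Pu)=Pu+(\id-M)U(Pu)=Mu+(\id-M)\bigl(Pu+U(Pu)\bigr).
\]
Lemma~\ref{lem:taper} gives (4).

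(b) The method \eqref{eq:Bf} is $(0,0,1)$-stable, so that $\vartheta=1$ and $\ell=0$. Choose $c>0$ and a sequence $\la\to\infty$ with $4w(2\la)\leq c\log\la$. We repeat the proof of Proposition~\ref{prop:local} along this sequence, in the first chart of \eqref{eq:coord}, with $\kappa=d(1-\mu_J(z_0))+c\im z_0$. For fixed $J$, $W$ and $z_0$, the inequalities \eqref{eq:choice} hold if we take first $d$ and then $\gamma$ sufficiently large. Only the verification of condition (i) in Step~3 changes.

We have $D_\la-\chi_n\Rad u_\la=\chi_n\Rad v_\la$, where
\[
 v_\la=\la^{r+1/2+\eps}\bigl(B[u+h_\la]-B[u]\bigr)-u_\la .
\]
The norm $\|v_\la\|_{Z^0}$ is polynomially bounded in $\la$, and $\widehat v_\la=0$ on $V_w$. For small $y_2>0$ and $\la/2\leq\sigma\leq2\la$, the distance of $\sigma\omega(\varphi)$ from $\partial V$ is $\sigma\sin y_2\geq\la y_2/4$. Hence the Fourier transform of $\Rad v_\la$ in $y_1$ vanishes on $[\la/2,2\la]$ whenever $\la y_2>c\log\la$. Outside this interval, $\widehat\Phi_\la$ is $\mathcal O(\la^{-N})$ in $L^2$. Moreover, the first factor of $\chi_n$ equals one on $\supp\Phi_\la$ for large $\la$.

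By \eqref{eq:profile}, $\check G_\la-\check\psi_\la$ is therefore $\mathcal O(\la^{-N})$ in $L^2(c\log\la,\infty)$. Subtracting this part from $\check G_\la$ establishes (i) and does not affect (ii) or (iii). The conclusion of Proposition~\ref{prop:local} thus holds for large $\gamma$, and we finish as in the proof of Theorem~\ref{thm:main}(1).
\end{proof}

\begin{remark}[Comparison with radial clipping]
With radial clipping, the Lipschitz constant can blow up as $\beta\to0$, and a budget alone does not protect visible singularities \cite[Example~3.12 and Remark~4.9]{FGH}. The network \eqref{eq:dp} avoids both effects for every Lipschitz $U$. By (4), each singularity of its output comes from the image or from the prediction of the residual network $\id+U$, and none from enforcing the budget. The statement is about singularities. A smoothed remnant of a streak may remain, and by (2) and Corollary~\ref{cor:nsn} the singularity generically returns in the limit $\beta\to0$.
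\end{remark}

\section{Conclusion}\label{sec:concl}

For generic images and admissible planar data sets, streak artifacts are a consequence of exact data consistency and pointwise H\"older stability alone. No choice of architecture or training removes them while both properties are kept. Either property can be relaxed, and we have determined the cost in both cases. Among Lipschitz stable, data-consistent methods, each order of smoothness on the exterior of the object costs one derivative of stability. For limited-angle data, a Lipschitz network can remove the streak singularities for all images exactly when it may change the data in a layer of more than logarithmic width, and any positive budget suffices. This gives data-proximal networks a provable advantage over null-space networks.

Several questions remain open. We have not proved that the bound $\ell/\vartheta$ is attained for $\vartheta<1$, nor determined the best streak reduction at a fixed distance from the object. The proof of Proposition~\ref{prop:local} uses the forward operator mainly through a microlocal parametrix, so we expect analogous results for photoacoustic tomography. It would also be useful to quantify the smoothed streaks at a fixed noise level and resolution.

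\begin{thebibliography}{99}\small
\bibitem{AKOP} H.~Andrade-Loarca, G.~Kutyniok, O.~\"Oktem and P.~Petersen, Deep microlocal reconstruction for limited-angle tomography, \emph{Appl. Comput. Harmon. Anal.} 59 (2022).
\bibitem{BFJQ} L.~Borg, J.~Frikel, J.~S. J{\o}rgensen and E.~T. Quinto, Analyzing reconstruction artifacts from arbitrary incomplete X-ray CT data, \emph{SIAM J. Imaging Sci.} 11 (2018); arXiv:1707.03055.
\bibitem{B19} T.~A. Bubba, G.~Kutyniok, M.~Lassas, M.~M\"arz, W.~Samek, S.~Siltanen and V.~Srinivasan, Learning the invisible: a hybrid deep learning-shearlet framework for limited angle computed tomography, \emph{Inverse Problems} 35 (2019), 064002.
\bibitem{CDR} P.~Caro, D.~Dos Santos Ferreira and A.~Ruiz, Stability estimates for the Radon transform with restricted data and applications, \emph{Adv. Math.} 267 (2014); arXiv:1211.1887.
\bibitem{D83} M.~E. Davison, The ill-conditioned nature of the limited angle tomography problem, \emph{SIAM J. Appl. Math.} 43 (1983), 428--448.
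\bibitem{FGH} J.~Frikel, S.~G\"oppel and M.~Haltmeier, Data-proximal null-space networks for inverse problems, arXiv:2309.06573 (revised version).
\bibitem{FQ13} J.~Frikel and E.~T. Quinto, Characterization and reduction of artifacts in limited angle tomography, \emph{Inverse Problems} 29 (2013), 125007.
\bibitem{FQ16} J.~Frikel and E.~T. Quinto, Limited data problems for the generalized Radon transform in $\RR^n$, \emph{SIAM J. Math. Anal.} 48 (2016); arXiv:1510.07151.
\bibitem{G} J.~B. Garnett, \emph{Bounded Analytic Functions}, Springer, 2007.
\bibitem{GAHA} N.~M. Gottschling, V.~Antun, A.~C. Hansen and B.~Adcock, The troublesome kernel: on hallucinations, no free lunches, and the accuracy-stability tradeoff in inverse problems, \emph{SIAM Rev.} 67 (2025).
\bibitem{HH} M.~Haltmeier and G.~Hwang, Data-consistent learning of inverse problems, arXiv:2601.12831.
\bibitem{H} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I--IV}, Springer, 1983--1985.
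\bibitem{K97} A.~Katsevich, Local tomography for the limited-angle problem, \emph{J. Math. Anal. Appl.} 213 (1997), 160--182.
\bibitem{Ke26} Keltsch et al., Adversarial stability of null-space and residual networks, arXiv:2612.06333.
\bibitem{KRS} H.~Koch, A.~R\"uland and M.~Salo, On instability mechanisms for inverse problems, \emph{Ars Inven. Anal.} (2021).
\bibitem{KP} W.~Koppelman and J.~D. Pincus, Spectral representations for finite Hilbert transformations, \emph{Math. Z.} 71 (1959), 399--407.
\bibitem{L86} A.~K. Louis, Incomplete data problems in X-ray computerized tomography I, \emph{Numer. Math.} 48 (1986), 251--262.
\bibitem{N15} L.~V. Nguyen, How strong are streak artifacts in limited angle computed tomography?, \emph{Inverse Problems} 31 (2015), 055003; arXiv:1407.3037.
\bibitem{Q93} E.~T. Quinto, Singularities of the X-ray transform and limited data tomography in $\RR^2$ and $\RR^3$, \emph{SIAM J. Math. Anal.} 24 (1993), 1215--1225.
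\bibitem{R} V.~S. Rychkov, On restrictions and extensions of the Besov and Triebel--Lizorkin spaces with respect to Lipschitz domains, \emph{J. London Math. Soc.} 60 (1999), 237--257.
\bibitem{SAH} J.~Schwab, S.~Antholzer and M.~Haltmeier, Deep null space learning for inverse problems: convergence analysis and rates, \emph{Inverse Problems} 35 (2019), 025008.
\bibitem{WZ} Y.~Wang and Y.~Zhong, Robustness of data-driven approaches in limited angle tomography, arXiv:2403.11350.
\end{thebibliography}
\end{document}
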